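# Training $L_1$-Regularized Models at a Linear Rate Governed by the Square Root of the Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

The orthant-wise passive descent algorithm (OPDA) comes with a bound of $\mathcal O((N+\kappa)\log(1/\epsilon))$ oracle calls for $L_1$-regularized sums of $N$ losses with condition number $\kappa$. Acceleration lowers the factor $N+\kappa$ to $N+\sqrt{N\kappa}$, and cutting planes lower it to about $ND$ in dimension $D$. In this paper, we propose probed path following (PPF), whose factor is $N\sqrt D+\mathrm{poly}(D)$, up to logarithms of $N$, $D$ and $\kappa$. If the solution has $s$ nonzero elements, the factor becomes $N\sqrt s+\mathrm{poly}(s)$ in every dimension, after an additive cost that is independent of $\epsilon$. PPF evaluates all losses at a few random points to find those that cannot be subsampled, and then takes a path-following step on a reduced model. Only smoothness and strong convexity are assumed. We also prove that, on ill-conditioned problems, no randomized algorithm has a factor below $Ns^{1/3}$, up to logarithms.

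## Introduction

Sparse models are commonly trained by minimizing an average of smooth losses plus an $L_1$ penalty. For strongly convex losses, SVRG (Johnson and Zhang 2013) and its proximal version (Xiao and Zhang 2014) need $\mathcal O((N+\kappa)\log(1/\epsilon))$ gradients. OPDA (Wangni 2017) combines SVRG with the sign alignments of OWL-QN (Andrew and Gao 2007). Its main result, Theorem 16 with Corollary 17, states the same complexity under an additional symmetry assumption on the trajectory.

Accelerated methods such as Katyusha (Allen-Zhu 2018) need $\mathcal O((N+\sqrt{N\kappa})\log(1/\epsilon))$ gradients. This is nearly optimal for dense solutions in very high dimension (Woodworth and Srebro 2016). Steiner-point methods (Loginov et al. 2026)(Martínez-Rubio et al. 2026) improve on classical acceleration over the $L_1$ ball, but their cost remains polynomial in the smoothness constant.

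A second line of work makes the dependence on $\kappa$ logarithmic. Cutting-plane methods (Vaidya 1996) use about $D\log(1/\epsilon)$ passes over the data. Fewer calls are known to suffice when each loss depends on few coordinates (Dong et al. 2022), or when the losses are norms or suitable generalized linear models (Jambulapati et al. 2023; 2024). For general losses, the best factor in front of $\log(1/\epsilon)$ that we know of is $\min\{N+\sqrt{N\kappa},ND\}$, up to logarithms. Being told the support of the solution would only replace $ND$ by $Ns$.

We show that, when the data number is large, $\widetilde{\mathcal O}(\sqrt D)$ passes halve the error. We then replace $D$ by the unknown sparsity $s$, with no assumption of strict complementarity, minimum signal size or Lipschitz Hessians. Finally, we prove that a polynomial dependence on $s$ is necessary.

The method draws on several earlier ideas. Imposing a sample of constraints and collecting the few violators is due to (Clarkson 1995). Measuring the importance of summands at log-concave samples appears in (Jambulapati et al. 2023). Our path is that of the entropic barrier (Bubeck and Eldan 2015), which has been followed by sampling in (Abernethy and Hazan 2016)(Badenbroek and de Klerk 2022). Our steps are of the proximal kind in (Tran-Dinh, Kyrillidis, and Cevher 2014). The new point is that logarithmically many samples, drawn from a body defined by a few losses, give a cheap model of an arbitrary convex sum that is valid for a whole path-following step.

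## Preliminaries

The objective on $\mathbb R^D$ is

$$P(x)=F(x)+R(x),\qquad F(x)=\frac1N\sum_{n=1}^Nf_n(x),\qquad R(x)=\lambda\|x\|_1,\tag{1}$$

where $\lambda\ge0$. We write $x_\star$ for its minimizer, $Q(x)=P(x)-P(x_\star)$ for the suboptimality, and $\|\cdot\|$ for the Euclidean norm.

**Assumption 1.** Every $f_n$ is differentiable, $\mu$-strongly convex and $L$-smooth, where $0<\mu\le L$ are known. We set $\kappa=L/\mu$.

A *query* $(n,x)$ returns $f_n(x)$ and $\nabla f_n(x)$. Complexity means the number of queries, and a *pass* means $N$ queries. We put $\ell_d=\ln(3Nd\kappa)$. The notation $\widetilde{\mathcal O}$ hides fixed powers of this logarithm and no dependence on $\epsilon$.

**Lemma 2** (Beck and Teboulle 2009). Let $\Phi=f+\Psi$ have a minimizer $\bar x$, where $f$ is convex and $M$-smooth and $\Psi$ is finite and convex. For $u'=prox_{\Psi/M}(u-\nabla f(u)/M)$,

$$(u-u')^\top(u-\bar x)\ge\tfrac12\|u-u'\|^2.\tag{2}$$

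Moreover, $M(u-u')+\nabla f(u')-\nabla f(u)$ belongs to $\partial\Phi(u')$ and has norm at most $2M\|u-u'\|$.

**Definition 3.** Let $\Diamond P(x)$ be the pseudo-gradient of OWL-QN, that is, the shortest element of $\partial P(x)$. Define the certificate $\Gamma(x)=\|\Diamond P(x)\|/\mu$ and the map $\mathcal T(u)=prox_{R/L}(u-\nabla F(u)/L)$.

Each takes one pass to compute. Strong convexity and Lemma 2 give

$$\|x-x_\star\|\le\Gamma(x),\qquad Q(x)\le\tfrac\mu2\Gamma(x)^2,\qquad\Gamma(\mathcal T(u))\le4\kappa\|u-x_\star\|.\tag{3}$$

**Exponential Distributions on a Convex Body.** For a convex body $K\subset\mathbb R^d$, let $p_\theta$ be the density on $K$ proportional to $e^{\theta^\top y}$, with mean $z_\theta$ and covariance $\Sigma_\theta$. Write

$$\|h\|_\theta^2=h^\top\Sigma_\theta h,\qquad(\|v\|_\theta^*)^2=v^\top\Sigma_\theta^{-1}v,\qquad E_\theta(\rho)=\{u:\|u-z_\theta\|_\theta^*\le\rho\}.$$

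We use the following published facts.

**Lemma 4.**

(a) $\|\theta\|_\theta^2\le d$ (Chewi 2023), and $\theta^\top(u-z_\theta)\le d$ for all $u\in K$ (Kalai and Vempala 2006).

(b) The function $\theta\mapsto\ln\int_Ke^{\theta^\top y}dy$ is self-concordant (Bubeck and Eldan 2015). Consequently, if $\rho=\|h\|_\theta<1$, then

$$(1-\rho)^2\Sigma_\theta\preceq\Sigma_{\theta+h}\preceq(1-\rho)^{-2}\Sigma_\theta,\qquad\|z_{\theta+h}-z_\theta-\Sigma_\theta h\|_\theta^*\le\frac{\rho^2}{1-\rho}.$$

(c) A real log-concave variable $X$ with mean $0$ and variance $1$ has $\Pr(X\ge0)\ge1/e$, density at most $1$, and $\mathbb EX^4=\mathcal O(1)$ (Lovász and Vempala 2007).

(d) Suppose that $K$ lies between the balls of radii $r_0$ and $2$ about the origin. Then $p_\theta$ can be sampled to total variation error $\zeta$ with a number of membership tests polynomial in $d$, $\ln(2/r_0)$, $\ln(2+\|\theta\|)$ and $1/\zeta$ (Lovász and Vempala 2006).

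## The Proposed Algorithm

We keep the reference point of OPDA, but not its alignment with a sampled pseudo-gradient.

**Remark 1.** That alignment is biased without the symmetry assumption. Take $f_{1,2}(x)=\frac12(x-10)^2\pm20x$ and $\lambda=1$, so that $x_\star=9$. With batch size one and stepsize $\eta<1/6$, OPDA-FM maps $x\in[0,9]$ to $\max(x-\eta,0)$ or to $x+\eta(9-x)$, with equal probability. Hence $\mathbb E[9-x_k]\ge\eta/2$ for all $k\ge1$.

We describe one stage for a problem of the form (1) in dimension $d$. Progress is measured by

$$V(x)=F(x_\star)-F(x)-\nabla F(x)^\top(x_\star-x),\qquad\tfrac\mu2\|x-x_\star\|^2\le V(x)\le\tfrac L2\|x-x_\star\|^2.\tag{4}$$

A stage receives a reference point $\tilde x$ and a positive number $A\ge V(\tilde x)$. It seeks a point with $V\le A/2$.

Translate $\tilde x$ to the origin, measure length in units of $\sqrt{A/\mu}$, and divide the objective by $A$. In these *normalized coordinates*, $\mu=A=1$, $L=\kappa$ and $\|x_\star\|\le\sqrt2$.

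**Definition 5.** The residual losses and their average are

$$B_n(x)=f_n(x)-f_n(0)-\nabla f_n(0)^\top x,\qquad B=\frac1N\sum_nB_n.$$

The function $P-B$ is known after one pass. It is a sum of univariate convex functions with at most two linear pieces each. Let $\bar R$ be obtained from it by clipping all slopes to $[-2\kappa,2\kappa]$, and let $\bar P=B+\bar R$.

Each $B_n$ is convex, with $0\le B_n(x)\le\kappa\|x\|^2/2$, and $B(x_\star)\le1$. The vector $-\nabla B(x_\star)$ is a subgradient of $P-B$ at $x_\star$ of norm at most $2\kappa$. It remains a subgradient after clipping, so $x_\star$ also minimizes $\bar P$.

**Definition 6.** Set $\delta=1/100$, $q=8\kappa$, $k=\lceil5\log_2q\rceil$ and $t_0=\delta/(8\kappa\sqrt d)$. Let $I$ be the least integer with $t_0(1+\delta/\sqrt d)^I\ge6d$. Set

$$\zeta=\frac1{16kI},\quad p=\frac1{d^2\ell_d},\quad m=\Big\lceil\frac{d\ln(17\kappa)+\ln(1/\zeta)}p\Big\rceil,\quad\tau=\frac m\zeta,\quad J=\Big\lceil10\ln\frac N\zeta\Big\rceil,$$

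$$\eta=\frac{\delta^2}{14d},\qquad m'=\Big\lceil\frac{512\,d\tau^2}{\eta^2}\Big(d\ln\big(1+\tfrac{3\kappa}\eta\big)+\ln\tfrac{2d}\zeta\Big)\Big\rceil.$$

Thus $I=\mathcal O(\sqrt d\,\ell_d)$ and $J,k=\mathcal O(\ell_d)$, while $1/\zeta$, $m$ and $m'$ are polynomial in $d\ell_d$.

---

**Algorithm 1** One stage of PPF, in normalized coordinates

Draw $m$ independent uniform indices, and define
$$K=\{x:\|x\|\le2,\ B_n(x)\le\tau\text{ for every drawn }n\}.$$
Set $t=t_0$ and $\theta=0$. Let $x$ be an empirical mean of $p_0$.

**repeat** $I$ times:

1. Compute an empirical mean $\hat z$ and an inverse empirical covariance $H$ of $p_\theta$.
2. Draw probes $y_1,\dots,y_J$ from $p_\theta$. Query every loss at every probe, and set $\mathcal H=\{n:\max_jB_n(y_j)>2\tau\}$.
3. Draw independent uniform indices $n_1,\dots,n_{m'}$, and set
$$\tilde B=\frac1N\sum_{n\in\mathcal H}B_n+\frac1{m'}\sum_{i:\,n_i\notin\mathcal H}B_{n_i}.$$
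4. Set $t^+=(1+\delta/\sqrt d)t$. Find $x^+$ and $\tilde g\in\partial(\tilde B+\bar R)(x^+)$ such that
$$e=t^+\tilde g+\theta+H(x^+-\hat z)\quad\text{satisfies}\quad\|e\|\le\delta^2/2.\tag{5}$$
5. Replace $(t,\theta,x)$ by $(t^+,-t^+\tilde g,x^+)$.

**Output:** $x$.

---

The proof of Lemma 10 specifies the number of samples and the solver for step 4. A stage is aborted, and returns its input, if it exceeds the query budget of that lemma or meets an undefined operation. The outer loop tests every candidate, so a failed stage costs only time.

---

**Algorithm 2** Probed Path Following

**Input** $x_0$ and a target distance $r_{\min}>0$. Set $\tilde x=\mathcal T(x_0)$ and $r=\Gamma(\tilde x)$.

**while** $r>r_{\min}$, perform one *round*: generate candidates $u$ until $\Gamma(\mathcal T(u))\le r/q$, then set $\tilde x=\mathcal T(u)$ and $r=r/q$.

- **Choice 1 (PPF-F, full space).** Each candidate is the result of $k$ successive stages, starting at $\tilde x$ with $A=Lr^2/2$ and halving $A$ after each stage.
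- **Choice 2 (PPF-S, sparse).** Let $S=\{j:|\tilde x_j|>r\}$. For the first candidate, fix the coordinates outside $S$ at zero and run PPF-F from $\tilde x_S$ with target distance $r/q^2$. If $S$ is empty, take $u=0$. For each later candidate, run Katyusha on $P$ from $\tilde x$, long enough to reduce the expected suboptimality by the factor $q^4$.

**Output:** $\tilde x$.

---

Such a run of Katyusha takes $\mathcal O((N+\sqrt{N\kappa})\log q)$ queries (Allen-Zhu 2018), after $\mu\|x\|^2/2$ is moved from the losses to the regularizer.

## Convergence Analysis

We state four lemmas on Algorithm 1 and then the main theorem. All proofs follow the conclusion.

**Lemma 7.** With probability at least $1-2\zeta$, the body $K$ contains $x_\star$, and every $y\in K$ has $B_n(y)>2\tau$ for at most $pN$ indices $n$.

**Lemma 8.** Fix $K$ and $\theta$, and let the probes be independent with law $p_\theta$. With probability at least $1-2\zeta$,

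$$\|\nabla\tilde B(u)-\nabla B(u)\|_\theta\le\frac{\delta^2}{7d}\qquad\text{for all }u\in E_\theta(1/8).\tag{6}$$

**Remark 2.** The probes have two properties. They lie in $K$, so they put few losses into $\mathcal H$. They also deviate by a constant number of standard deviations in any given direction with constant probability, so they detect every loss that is large anywhere in $E_\theta(1/4)$.

Call $(t,\theta,x)$ *centered* if $\|x-z_\theta\|_\theta^*\le\delta$ and $\|\theta+tg\|_\theta\le\delta$ for some $g\in\partial\bar P(x)$.

**Lemma 9.** Let $(t,\theta,x)$ be centered.

(a) Suppose that $t^+\le7d$, that Eqs.(5) and (6) hold, and that

$$\|\hat z-z_\theta\|_\theta^*\le\delta^2,\qquad(1-\delta^2)\Sigma_\theta^{-1}\preceq H\preceq(1+\delta^2)\Sigma_\theta^{-1}.\tag{7}$$

Then $x^+\in E_\theta(1/8)$, and the next triple is centered.

(b) If $x_\star\in K$, then $V(x)\le3d/t$.

**Lemma 10.** Suppose that $V(\tilde x)\le A$. With a budget of $\mathcal O(N\sqrt d\,\ell_d^2)+\mathrm{poly}(d\ell_d)$ queries, Algorithm 1 returns a point with $V\le A/2$ with probability at least $1-1/(2k)$.

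**Theorem 11.** There is an absolute constant $C$ for which the following holds, with

$$W(d)=N\sqrt d\,\ell_d^3+(d\ell_d)^C.$$

Suppose that Assumption 1 holds, $Q(x_0)\le\Delta$ and $0<\epsilon\le\Delta$. With $r_{\min}=\sqrt{2\epsilon/\mu}$, Algorithm 2 stops almost surely, and its output satisfies $Q(\tilde x)\le\epsilon$.

(a) The expected number of queries of PPF-F is
$$\mathcal O\Big(W(D)\log\frac{2\Delta}\epsilon\Big).$$

(b) Let $s=\max\{1,\|x_\star\|_0\}$. Let $b\le s$ be the number of distinct values of $\lfloor\log_2|x_{\star,j}|\rfloor$ over the support of $x_\star$. The expected number of queries of PPF-S is
$$\mathcal O\Big(W(s)\log\frac{2\Delta}\epsilon+b\,(N+\sqrt{N\kappa})\,\ell_s\Big).$$

Neither algorithm needs to know $s$, $b$ or $\Delta$.

**Corollary 12.** If $N\ge D^C$, then $\widetilde{\mathcal O}(\sqrt D\log(2\Delta/\epsilon))$ passes suffice. If $N\ge s^C$, then in any dimension $\widetilde{\mathcal O}(\sqrt s\log(2\Delta/\epsilon))$ passes suffice, plus a number that is independent of $\epsilon$ and $D$.

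**Remark 3.** For example, take $D=N^a$ with $0<a\le1/C$, and $\kappa=N^3$. The factors in front of $\log(1/\epsilon)$ are then as follows, up to logarithms.

| Bound stated for OPDA | Katyusha | Cutting planes | PPF-F |
|---|---|---|---|
| $N^3$ | $N^2$ | $N^{1+a}$ | $N^{1+a/2}$ |

In other regimes, PPF can be interleaved with the earlier methods at a constant-factor cost.

## A Lower Bound

The factor $\sqrt s$ cannot be replaced by a polylogarithm, even if the support is given to the algorithm.

**Theorem 13.** There is an absolute constant $c>0$ with the following property. Let $N,D\ge s$, $\lambda\ge0$ and $\Delta/\epsilon\ge\kappa^6$, and suppose that

$$T=\Big\lfloor c\min\big\{(s/\ell_s)^{1/3},\,(\kappa/N)^{1/2}\big\}\Big\rfloor\ge1.$$

Consider a randomized algorithm that returns a point with $Q\le\epsilon$, with probability at least $2/3$, whenever Assumption 1 holds, $\|x_\star\|_0\le s$ and $Q(x_0)\le\Delta$. Its worst-case number of queries is at least

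$$\frac{NT}{512}\cdot\frac{\ln(\Delta/\epsilon)}{\ln\kappa}.$$

**Remark 4.** By Markov's inequality, one third of this bound applies to the expected cost of an algorithm whose output is always correct, such as PPF.

## Conclusion

For large data numbers, PPF lowers the number of passes per halving of the error from $\min\{1+\sqrt{\kappa/N},D\}$ to $\widetilde{\mathcal O}(\sqrt D)$ on ill-conditioned problems. For sparse solutions it needs $\widetilde{\mathcal O}(\sqrt s)$ passes per halving, after a cost independent of the accuracy. The best possible exponent of $s$ lies between $1/3$ and $1/2$, and we have not determined it. These are results on oracle complexity. They use loss values as well as gradients, the constant $C$ is large and not optimized, and we make no claim about practical speed.

**Proof of Lemma 7.**
The $B_n$ are nonnegative and $B(x_\star)\le1$. By Markov's inequality, a uniform index has $B_n(x_\star)>\tau$ with probability at most $1/\tau$. Hence $\Pr(x_\star\notin K)\le m/\tau=\zeta$.

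On the ball of radius $2$, every $B_n$ is $2\kappa$-Lipschitz. Take a $1/(4\kappa)$-net of this ball with at most $(17\kappa)^d$ points. Call a net point $y'$ *crowded* if more than $pN$ indices have $B_n(y')>3\tau/2$. Except with probability $(17\kappa)^de^{-pm}\le\zeta$, the sample contains such an index for every crowded point.

Suppose that this event holds, and that some $y\in K$ has $B_n(y)>2\tau$ for more than $pN$ indices. Between $y$ and its nearest net point $y'$, each $B_n$ changes by at most $1/2\le\tau/2$. So $y'$ is crowded, and some drawn index has $B_n(y)>\tau$. This contradicts $y\in K$. $\square$

**Proof of Lemma 8.**
Fix an index $n$ for which some $u\in E_\theta(1/4)$ has $B_n(u)>2\tau$, and let $a=\nabla B_n(u)$. If $a^\top(y-z_\theta)\ge\|a\|_\theta/4$, then $a^\top(y-u)\ge0$, and convexity gives $B_n(y)>2\tau$. By Lemma 4(c), a probe satisfies this condition with probability at least $1/e-1/4>1/10$. Thus $\Pr(n\notin\mathcal H)\le e^{-J/10}\le\zeta/N$.

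Except with probability $\zeta$, every $n\notin\mathcal H$ therefore has $0\le B_n\le2\tau$ on $E_\theta(1/4)$. Condition on such probes. For $n\notin\mathcal H$, $u\in E_\theta(1/8)$ and $\|v\|_\theta^*\le1/8$,

$$\nabla B_n(u)^\top v\le B_n(u+v)-B_n(u)\le2\tau.$$

Hence $\|\nabla B_n(u)\|_\theta\le16\tau$.

For fixed $u\in E_\theta(1/8)$, the vector $\Sigma_\theta^{1/2}(\nabla\tilde B(u)-\nabla B(u))$ is the deviation from its mean of an average of $m'$ independent vectors, each of norm at most $16\tau$. Hoeffding's inequality in each coordinate gives

$$\Pr\big(\|\nabla\tilde B(u)-\nabla B(u)\|_\theta>\eta\big)\le2d\exp\Big(-\frac{m'\eta^2}{512\,d\tau^2}\Big).$$

Since $K$ lies in the ball of radius $2$,

$$\|h\|_\theta\le2\|h\|,\qquad\|v\|\le2\|v\|_\theta^*.\tag{8}$$

The function $\tilde B$ is $2\kappa$-smooth. So $\nabla\tilde B-\nabla B$ is $12\kappa$-Lipschitz from $\|\cdot\|_\theta^*$ to $\|\cdot\|_\theta$.

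Take an $\eta/(12\kappa)$-net of $E_\theta(1/8)$ in the norm $\|\cdot\|_\theta^*$, with at most $(1+3\kappa/\eta)^d$ points. By the choice of $m'$, the error is at most $\eta$ on the whole net, except with probability $\zeta$. It is then at most $2\eta=\delta^2/(7d)$ on $E_\theta(1/8)$. $\square$

**Proof of Lemma 9.**
By Eq.(8), $\|e\|_\theta\le\delta^2$. Change coordinates linearly so that $\Sigma_\theta$ is the identity, transforming gradients and $\theta$ dually. Both local norms become Euclidean. Write $z=z_\theta$, and let $g$ be the subgradient from the definition of a centered triple.

(a) The function

$$\Phi(u)=t^+(\tilde B+\bar R)(u)+\theta^\top u+\tfrac12(u-\hat z)^\top H(u-\hat z)\tag{9}$$

is $(1-\delta^2)$-strongly convex, and $e\in\partial\Phi(x^+)$. With $\gamma=\delta/\sqrt d$, one subgradient of $\Phi$ at $x$ is

$$e_0=(1+\gamma)(\theta+tg)-\gamma\theta+t^+(\nabla\tilde B(x)-\nabla B(x))+H(x-\hat z).$$

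Lemma 4(a) gives $\gamma\|\theta\|\le\delta$. Together with Eqs.(6) and (7), this yields

$$\|e_0\|\le(\delta+\delta^2)+\delta+\delta^2+(\delta+2\delta^2)=3\delta+4\delta^2.$$

Strong convexity gives $\|x^+-x\|\le(\|e_0\|+\|e\|)/(1-\delta^2)\le3.1\delta$. Hence $\|x^+-z\|\le4.1\delta<1/8$.

Let $\theta^+=-t^+\tilde g$ and $h=\theta^+-\theta=H(x^+-\hat z)-e$. By Eq.(7), $\|h-(x^+-z)\|\le3\delta^2$, so $\|h\|\le5\delta$. By Lemma 4(b), $\|z_{\theta^+}-z-h\|\le27\delta^2$, and the local norms grow by a factor of at most $1.06$. Therefore

$$\|x^+-z_{\theta^+}\|_{\theta^+}^*\le1.06\cdot30\,\delta^2\le\delta.$$

Finally, $g^+=\tilde g-\nabla\tilde B(x^+)+\nabla B(x^+)$ belongs to $\partial\bar P(x^+)$. Eq.(6) at $x^+$ gives $\|\theta^++t^+g^+\|_{\theta^+}\le1.06\,\delta^2\le\delta$.

(b) Choose $h$ with $\|h\|=1/2$ and $h^\top(x_\star-z)=\|x_\star-z\|/2$. Lemma 4(b) gives $\|z_{\theta+h}-z\|\le1$. Applying Lemma 4(a) at $\theta+h$ and at $\theta$, we get

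$$\theta^\top(x_\star-z)+\tfrac12\|x_\star-z\|=(\theta+h)^\top(x_\star-z)\le d+\|\theta+h\|\le2.5d.$$

It follows that

$$\begin{aligned}t\,g^\top(x-x_\star)&=\theta^\top(x_\star-x)+(\theta+tg)^\top(x-x_\star)\\&\le\theta^\top(x_\star-z)+\delta\sqrt d+\delta(\|x_\star-z\|+\delta)\le3d.\end{aligned}$$

The functions $F$ and $B$ differ by an affine function, $\bar R$ is convex, and $x_\star$ minimizes $\bar P$. Hence

$$V(x)\le\bar P(x_\star)-\bar P(x)-g^\top(x_\star-x)\le g^\top(x-x_\star)\le3d/t.\qquad\square$$

**Proof of Lemma 10.**
*Success probability.* Use $\mathcal O(d^2/\zeta)$ samples for each estimate of a mean and a covariance. If the samples are exact, Eq.(7) holds except with probability $\zeta$. This follows from Chebyshev's inequality in isotropic position and the fourth-moment bound of Lemma 4(c).

Run the sampler of Lemma 4(d) independently for each sample, with error $\zeta$ divided by the number of samples in the iteration. The samples of an iteration can then be coupled with exact ones, except with probability $\zeta$. Treat the initialization in the same way.

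Including Lemmas 7 and 8, the total failure probability is at most $(4+4I)\zeta\le1/(2k)$. From now on, suppose that no failure occurs.

The initial $x$ lies in $K$, so every $g\in\partial\bar P(x)$ has $\|g\|\le2\kappa+2\kappa\sqrt d\le4\kappa\sqrt d$. By Eqs.(7) and (8), the triple $(t_0,0,x)$ is centered. All values of $t$ are at most $7d$, so Lemma 9(a) keeps the triples centered. At the end $t\ge6d$, and Lemma 9(b) gives $V\le1/2$.

*Cost of step 4.* Apply Lemma 2 to $\Phi$ in Eq.(9), with $f=t^+\tilde B$ and $M=14d\kappa$. The other terms of $\Phi$ are known, so their proximal operator needs no queries. If $\|u-u'\|\le\omega:=\delta^2/(4M)$, then $x^+=u'$ satisfies Eq.(5), with the subgradient supplied by Lemma 2.

Otherwise, Eq.(2) shows that the halfspace $\{v:(u-u')^\top(v-u)\le0\}$ contains the ball of radius $\omega/2$ about the minimizer $\bar x$ of $\Phi$. Lemma 9(a) with $e=0$ gives $\bar x\in E_\theta(1/8)$, so $\|\bar x\|\le9/4$. The ellipsoid method with these cuts, started from the ball of radius $3$, therefore stops within $\mathcal O(d^2\ell_d)$ iterations.

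Each of these iterations takes $\mathcal O(|\mathcal H|+m')$ queries, and $|\mathcal H|\le JpN$ by Lemma 7. Since $p=1/(d^2\ell_d)$, step 4 costs $\mathcal O(JN)+\mathrm{poly}(d\ell_d)$.

*Other costs.* Querying the probes costs $\mathcal O(JN)$. A membership test for $K$ costs $\mathcal O(m)$, and $K$ contains the ball of radius $\kappa^{-1/2}$. Also $\|x^+\|\le3$, so $\|\theta\|\le7d(6\kappa+2\kappa\sqrt d)$ throughout. By Lemma 4(d), all sampling costs $\mathrm{poly}(d\ell_d)$. Summing over the $I$ iterations proves the lemma. $\square$

**Proof of Theorem 11.**
The acceptance test maintains $\Gamma(\tilde x)\le r$, so Eq.(3) gives $Q(\tilde x)\le\epsilon$ on termination. Initially $r\le4\kappa\sqrt{2\Delta/\mu}$. Hence there are at most $2+\log_q\sqrt{\Delta/\epsilon}$ rounds. By Eq.(3), a candidate is accepted whenever

$$\|u-x_\star\|\le\frac r{4\kappa q}=\frac{2r}{q^2}.\tag{10}$$

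(a) By Eq.(4), $A=Lr^2/2$ is a valid input. By Lemma 10, all $k$ stages succeed with probability at least $1/2$. In that case

$$\|u-x_\star\|^2\le2^{-k}\kappa r^2\le r^2/q^4,$$

so Eq.(10) holds. A round thus uses at most $2k$ stages in expectation. This is $\mathcal O(W(D))$ queries for a suitable absolute constant $C$.

(b) Since $\|\tilde x-x_\star\|\le r$, the set $S$ lies in the support of $x_\star$, and $|x_{\star,j}|\le2r$ for $j\notin S$. In particular, $|S|\le s$.

Let $x^S$ minimize the restricted problem, and let $\beta$ be the norm of the part of $x_\star$ outside $S$. At $x_{\star,S}$, the restricted objective has the subgradient $\nabla_SF(x_{\star,S})-\nabla_SF(x_\star)$, of norm at most $L\beta$. Therefore

$$\|x^S-x_{\star,S}\|\le\kappa\beta,\qquad\|x^S-x_\star\|\le(1+\kappa)\beta\le q\beta.\tag{11}$$

As $\beta\le2r\sqrt s$, the restricted run starts within $3\kappa\sqrt s\,r$ of $x^S$. It takes $\mathcal O(\ell_s/\log q)$ rounds of PPF-F, and hence $\mathcal O(\ell_s)$ stages in expectation. So the first candidate costs $\mathcal O(W(s))$, and it satisfies $\|u-x^S\|\le r/q^2$.

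Suppose that no element of $x_\star$ has modulus in $(r/(q^3\sqrt s),\,2r]$. Then $\beta\le r/q^3$, and Eq.(11) implies Eq.(10). The first candidate is accepted.

An element with modulus in $[2^i,2^{i+1})$ can belong to that interval only if $2^{i-1}\le r<2^{i+1}q^3\sqrt s$. This happens in $\mathcal O(\ell_s/\log q)$ rounds. Thus Katyusha is called in $\mathcal O(b\,\ell_s/\log q)$ rounds altogether.

Each run of Katyusha has $\mathbb EQ(u)\le\mu r^2/(2q^4)$. By Markov's inequality and strong convexity, it satisfies Eq.(10) with probability at least $3/4$. These runs therefore cost $\mathcal O(b(N+\sqrt{N\kappa})\ell_s)$ queries in expectation. $\square$

**Proof of Theorem 13.**
We use a chain of hidden random directions, as in (Nemirovski 1994)(Woodworth and Srebro 2016), with its links spread over different losses, as in (Han, Xie, and Zhang 2024). We make the chain compactly supported and affine near its solution, so that independent copies can be nested in a fixed dimension.

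After rescaling, $\mu=1$ and $\Delta=\kappa^3/8$. It is enough to treat $D=s$, since each further coordinate can enter every loss as $x_j^2$. For small $c$, we have $T\le s/2\le N/2$ and $\kappa\ge258NT^2$.

*One level.* Draw a uniform orthonormal system $v_1,\dots,v_T$ and, independently, uniform distinct indices $n_1,\dots,n_T$. Put

$$a_i=8(T+1-i),\quad a=\sum_{i=1}^Ta_iv_i,\quad w_i=2N\sum_{j=i}^Ta_j,\quad G=64NT^2,\quad\rho=20T^{3/2}.$$

Then $w_i\le G/4$ and $\|a\|\le8T^{3/2}$. Let $y_0(x)=a_0$, and let $y_i(x)=v_i^\top x$ for $i\ge1$. Define

$$\chi_{n_i}=w_i\,(y_{i-1}-y_i-4)_+,\qquad\varphi_n(x)=\max\{\chi_n(x),\,G(\|x\|-\rho)\},$$

with $\chi_n=0$ for the remaining indices. Each $\varphi_n$ is convex and $G$-Lipschitz. Since $\chi_n(x)\le\frac G4(\rho+2\|x\|)$, the second term attains the maximum when $\|x\|\ge2.5\rho$.

Consider the Moreau envelopes

$$h_n(x)=\min_u\{\varphi_n(u)+2G\|u-x\|^2\},\qquad h_0(x)=\min_u\{G(\|u\|-\rho)_++\tfrac12\|u-x\|^2\}.$$

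They are convex, and are $4G$-smooth and $1$-smooth respectively. The first minimum is attained within $1/4$ of $x$. So $h_n(x)$ and $\nabla h_n(x)$ depend only on $\varphi_n$ within distance $1/2$ of $x$.

Set $\psi_n=h_n-h_0-G^2/2+G/8$. These functions have two properties.

(i) $\psi_n(x)=0$ for $\|x\|\ge\kappa/2$. Indeed, $\kappa/2\ge3\rho+G$. In this range, $h_n=G(\|x\|-\rho)-G/8$ and $h_0=G(\|x\|-\rho)-G^2/2$.

(ii) Within distance $1$ of $a$, every $\psi_n$ is affine, and their average gradient is $-2a$. Indeed, within distance $3/2$ of $a$, we have $\|x\|<\rho$, and every $y_{i-1}-y_i-4$ is positive. With $v_0=0$, the average gradient is $\frac1N\sum_iw_i(v_{i-1}-v_i)=-2a$.

*Nesting the levels.* Take $M=1+\lfloor\ln(1/(8\epsilon))/(2\ln\kappa)\rfloor$ independent copies, indexed by $j=0,\dots,M-1$. As $\Delta/\epsilon\ge\kappa^6$, we have $M\ge\ln(\Delta/\epsilon)/(4\ln\kappa)$. Put $\sigma_j=\kappa^{-j}$, $c_0=\frac\kappa2\mathbf 1$ and $c_{j+1}=c_j+\sigma_ja^{(j)}$, and define

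$$f_n(x)=\|x-c_0\|^2+\sum_{j<M}\sigma_j^2\,\psi_n^{(j)}\Big(\frac{x-c_j}{\sigma_j}\Big)-\lambda\mathbf 1^\top x.$$

Let $U_j$ be the closed ball of radius $\kappa\sigma_j/2$ about $c_j$. These balls are nested. Level $j$ vanishes outside $U_j$ and is affine on a neighborhood of $U_{j+1}$. Near any point, at most one level is therefore not affine. So $f_n$ is $1$-strongly convex and $(4G+2)$-smooth, and $4G+2\le\kappa$.

By (ii) and induction, $F(x)+\lambda\mathbf 1^\top x$ equals $\|x-c_M\|^2$ plus a constant near $c_M$. The term $\lambda(\|x\|_1-\mathbf 1^\top x)$ is nonnegative and vanishes on $U_0$. Hence $x_\star=c_M$, and $x_0=c_0$ has $Q(x_0)\le\frac\kappa2(\kappa/2)^2=\Delta$. Every point with $Q\le\epsilon$ lies in $U_M$, because $\sqrt{2\epsilon}\le\sigma_{M-1}/2$.

*Phases.* Divide the interaction into phases $0,\dots,M-1$. In phase $j$, all earlier levels are disclosed, together with the first $i$ pairs $(v_1,n_1),\dots,(v_i,n_i)$ of level $j$. The phase starts with $i=0$.

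For a query $(n,x)$, put $\hat x=(x-c_j)/\sigma_j$. Call the query *lucky* if $\|\hat x\|\le3\rho$ and $|v_l^\top\hat x|>1$ for some $l>i$. If the query is not lucky and $n=n_{i+1}$, disclose the next pair. A lucky query, or the disclosure of pair $T$, ends the phase. That query is then handed to the next phase.

Every other query can be answered from the disclosed data, for the following reasons.

- Every point of $U_{j+1}$ is lucky, since it has $\|\hat x-a\|\le1/2$ and $v_T^\top\hat x\ge7$. So the later levels vanish near $x$.
- If $\|\hat x\|>3\rho$, level $j$ does not depend on its random data near $x$.
- Otherwise, every link $l\ge i+2$ has $y_{l-1}-y_l-4\le2+\sqrt2/2-4<0$ within distance $1/2$ of $\hat x$. Its loss answers as if $\chi_n=0$.

At the start of phase $j$, level $j$ is thus independent of the history. Consider the ideal phase that ignores luck and always answers from the disclosed data. It agrees with the real phase until the first lucky query.

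In the ideal phase, each undisclosed $v_l$ is conditionally uniform on the unit sphere of a subspace of dimension at least $s/2$. By concentration on the sphere, the probability of a lucky query among the first $NT$ is at most

$$2NT^2\exp\Big(-\frac s{14400\,T^3}\Big)\le\frac14$$

for small $c$.

Likewise, each next index is initially uniform among at least $N/2$ possibilities. It is found within $N/16$ queries with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, fewer than $T/2$ indices are found that quickly. In that case the ideal phase lasts more than $NT/32$ queries.

Call a phase *long* if it answers at least $\lfloor NT/32\rfloor$ queries. This number is at least $NT/64$, since $N\ge s\ge c^{-3}$. We have shown that each phase is long with conditional probability at least $1/2$.

Finally, let the algorithm query its output forever after it stops, and count phases that are never reached as long. The number of long phases stochastically dominates a binomial variable with parameters $M$ and $1/2$. A correct output lies in $U_M$, so it ends all remaining phases at once. Success with fewer than $MNT/128$ queries therefore requires fewer than $M/2$ long phases, which has probability at most $1/2$. The lower bound on $M$ completes the proof. $\square$

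## References

- Abernethy, J., and Hazan, E. 2016. Faster convex optimization: Simulated annealing with an efficient universal barrier. *ICML*.
- Allen-Zhu, Z. 2018. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*.
- Andrew, G., and Gao, J. 2007. Scalable training of $L_1$-regularized log-linear models. *ICML*.
- Badenbroek, R., and de Klerk, E. 2022. Complexity analysis of a sampling-based interior point method for convex optimization. *Math. Oper. Res.*
- Beck, A., and Teboulle, M. 2009. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*
- Bubeck, S., and Eldan, R. 2015. The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*.
- Chewi, S. 2023. The entropic barrier is $n$-self-concordant. *Geometric Aspects of Functional Analysis*.
- Clarkson, K. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*.
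- Dong, S.; Jiang, H.; Lee, Y. T.; Padmanabhan, S.; and Ye, G. 2022. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.
- Han, Y.; Xie, G.; and Zhang, Z. 2024. Lower complexity bounds of finite-sum optimization problems: The results and construction. *JMLR*.
- Jambulapati, A.; Lee, J. R.; Liu, Y. P.; and Sidford, A. 2023. Sparsifying sums of norms. *FOCS*.
- Jambulapati, A.; Lee, J. R.; Liu, Y. P.; and Sidford, A. 2024. Sparsifying generalized linear models. *STOC*.
- Johnson, R., and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*.
- Kalai, A., and Vempala, S. 2006. Simulated annealing for convex optimization. *Math. Oper. Res.*
- Loginov, T., et al. 2026. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
- Lovász, L., and Vempala, S. 2006. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*.
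- Lovász, L., and Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
- Martínez-Rubio, D.; Bullins, B.; Guzmán, C.; and Molina, M. 2026. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
- Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- Tran-Dinh, Q.; Kyrillidis, A.; and Cevher, V. 2014. An inexact proximal path-following algorithm for constrained convex minimization. *SIAM J. Optim.*
- Vaidya, P. 1996. A new algorithm for minimizing convex functions over convex sets. *Math. Program.*
- Wangni, J. 2017. Training $L_1$-regularized models with orthant-wise passive descent algorithms. arXiv:1704.07987.
- Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. *NIPS*.
- Xiao, L., and Zhang, T. 2014. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*
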